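# Sharp Forms of Taylor's Law for Dependent Heavy-Tailed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taylor's law asserts that a sample variance grows like a power of the sample mean. For nonnegative data with tail index $\alpha$, Cheng, Cohen, Ling and Yam (2025) proved under a covariance condition that the ratio of the logarithms of the sample moments of orders $q>p>\alpha$ tends to $(q-\alpha)/(p-\alpha)$. We give a necessary and sufficient condition for this law under arbitrary dependence. Under a condition on one order statistic, strictly weaker than the covariance condition, we obtain a second-order expansion and two-sided bounds for the coefficient in the law. Both bounds are optimal for every regularly varying marginal and every strong mixing rate. A mixing rate guarantees the law if and only if it is superpolynomial. For the rate $k^{-\gamma}$, we determine all possible growth exponents of the sample moments. In particular, for $\alpha<1$, the possible variance–mean exponents form exactly the interval $[(2-\alpha)/(1-\alpha),\,(2-\alpha+\alpha/\gamma)/(1-\alpha)]$.

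## 1 Introduction

Insurance losses, flood peaks and network degrees are often modeled by a survival function $\overline F(x)=x^{-\alpha}l(x)$, with $\alpha>0$ and $l$ slowly varying. Moments of order $h>\alpha$ are then infinite, and the sample moments $M_{n,h}:=n^{-1}\sum_{i=1}^nX_i^h$ typically diverge. They may nevertheless diverge in a coordinated way.

Taylor (1961) observed that the variance of population counts is close to a power of their mean. To state the heavy-tailed version, fix $\alpha<p<q$ and put
$$
\imath:=\frac{q-\alpha}{p-\alpha},\qquad W_n:=\frac{M_{n,q}}{M_{n,p}^{\imath}},\qquad R_n:=\frac{\log M_{n,q}}{\log M_{n,p}}-\imath=\frac{\log W_n}{\log M_{n,p}}.
$$
We say that *Taylor's law of order $(q,p)$* holds if $M_{n,p}\to\infty$ and $R_n\to0$ in probability. The opposite ordering of the two moments follows by taking reciprocals.

Brown et al. (2017) established such a law for stable samples. Cohen et al. (2020) obtained distributional limits and treated several correlated and heterogeneous models. Brown et al. (2021) covered higher moments and semivariances. Davis and Hsing (1995) and Matsui et al. (2023) developed distributional limit theory for sums and norms of jointly regularly varying sequences under mixing and anti-clustering conditions.

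Growth exponents have also been studied directly. Grahovac et al. (2015) found them for block moments under exponential mixing. Galatolo et al. (2021) found them for dynamical systems with superpolynomial decay of correlations, and gave polynomially mixing systems with slower growth. Slow growth of maxima is likewise known when the extremal index is zero (Doukhan et al., 2015). Slow growth alone does not decide Taylor's law, because it may cancel in the ratio.

The closest work is Cheng et al. (2025). Let $c_n\to\infty$ with $\log c_n=o(\log n)$, let $n\overline F(v_n)\sim c_n$, and put $\breve X_i:=X_i\mathbf 1(X_i<v_n)$. Their Condition A($h$) is
$$
\sum_{i\ne j}\operatorname{Cov}(\breve X_i^h,\breve X_j^h)=o(v_n^{2h}c_n^2).
$$
Their main result, Theorem 2.8, states that a common distribution $F$ and Conditions A($p$) and A($q$) imply
$$
R_n=O_{\mathbb P}\!\left(\frac{\log c_n}{\log n}\right)+O\!\left(\frac{|\log l(t_n)|}{\log n}\right),\qquad\text{where } n\overline F(t_n)\sim 1/c_n. \tag{1}
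$$

In this article we weaken the hypothesis of that theorem, strengthen its conclusion, and show that the resulting bounds are optimal. We also determine which exponents replace $\imath$ when the law fails under polynomial mixing.

Section 2 contains the improved theorem and the necessary and sufficient condition. Section 3 gives the optimality and classification results for mixing sequences. Section 4 treats heterogeneous network data, and Section 5 discusses what remains open. Proofs are collected in the appendix.

## 2 Main Results: Taylor's Law for Higher Moments with General Dependence

Throughout, $F$ is a distribution on $[0,\infty)$ with $\overline F(x)=x^{-\alpha}l(x)$. The variables $X_1,\dots,X_n$ are nonnegative, may depend on $n$, and satisfy
$$
\frac1n\sum_{i=1}^n\mathbb P(X_i>x)\le K\overline F(x),\qquad x\ge0, \tag{2}
$$
for a constant $K$. A common distribution $F$ is the main case.

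The order statistics are $X_{(1)}\ge\dots\ge X_{(n)}$. We write $Y_n\lesssim_{\mathbb P}Z_n$ if $\lim_{C\to\infty}\limsup_n\mathbb P(Y_n>CZ_n)=0$. The symbol $\asymp$ means that a ratio is bounded away from $0$ and $\infty$. Positive constants $c,C$ may change from line to line.

### 2.1 Auxiliary Results

Let $Q(u):=\inf\{x\ge0:\overline F(x)\le u\}$ and $a_n:=Q(1/n)$. We use the following standard facts (Bingham et al., 1989, Proposition 1.3.6 and Theorems 1.5.6, 1.5.11 and 1.5.12).

- *Inversion.* $Q$ is regularly varying at $0$ with index $-1/\alpha$, $\overline F(Q(u))\sim u$ and $Q(\overline F(x))\sim x$. Hence $uQ(u)^\alpha\sim l(Q(u))$. Also $\log l(x)=o(\log x)$.
- *Potter's bounds.* If $f$ is regularly varying at infinity with index $\rho$, $A>1$ and $\delta>0$, then $A^{-1}(y/x)^{\rho-\delta}\le f(y)/f(x)\le A(y/x)^{\rho+\delta}$ for $y\ge x$ and $x$ large.
- *Karamata's theorem.* For $X\sim F$ and $h>\alpha$, as $x\to\infty$ and $u\downarrow0$,
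$$
\mathbb E[X^h\mathbf 1(X<x)]\sim\frac{\alpha}{h-\alpha}x^h\overline F(x),\qquad\int_u^1Q^h\sim\frac{\alpha}{h-\alpha}uQ(u)^h.
$$

**Lemma 2.1.** *Let $0<s<\alpha<h$. Then:*

*(a) $M_{n,s}=O_{\mathbb P}(1)$;*

*(b) $n^{-1}\sum_i\mathbb E(X_i\wedge x)^h\le Cx^h\overline F(x)$ for all large $x$;*

*(c) $X_{(1)}\lesssim_{\mathbb P}a_n$ and $M_{n,h}\lesssim_{\mathbb P}a_n^h/n$.*

### 2.2 Taylor's Law for Higher Moments

Let $m_n=o(n)$ be positive integers, possibly bounded, and put $b_n:=Q(m_n/n)$. We ask only that one order statistic is not of smaller order than the matching quantile.

**Condition B($m_n$):** $\quad b_n\lesssim_{\mathbb P}X_{(m_n)}$.

#### 2.2.1 Some Sufficient Conditions for Condition B($m_n$)

The strong mixing coefficient $\alpha_X(k)$ is the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $j$, $A\in\sigma(X_i:i\le j)$ and $B\in\sigma(X_i:i\ge j+k)$. A *rate* is a nonincreasing sequence $r(k)\to0$. To a rate we attach
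$$
m_n:=\min\{k\ge1:nr(k)\le k\}, \tag{3}
$$
which is $o(n)$.

**Theorem 2.2.** *(a) Suppose that at least $\rho n$ of the variables have distribution $F$, for a fixed $\rho>0$. If Condition A($h$) holds for one $h>\alpha$, then Condition B($m_n$) holds for some $m_n\asymp c_n$.*

*(b) Suppose that every $X_i$ has distribution $F$ and $\alpha_X\le r$ for a rate $r$. Then Condition B($m_n$) holds with $m_n$ given by (3).*

The converse of (a) is false.

**Example 2.1.** Suppose $X_i\ge Z_i$, where the $Z_i$ are i.i.d. and $\mathbb P(Z_1>x)\asymp\overline F(x)$. Then Condition B(1) holds, whatever the remaining dependence.

In particular, let $X_i=\xi Z_i$ with $Z_i$ standard Pareto and $\xi$ independent and uniform on $\{1,2\}$. Then $\mathbb E(\breve X_i^h\mid\xi)\sim\frac{\alpha}{h-\alpha}\xi^\alpha v_n^{h-\alpha}$, so the covariance sum has order $n^2v_n^{2h-2\alpha}\asymp c_n^2v_n^{2h}$. Condition A($h$) therefore fails for every $h>\alpha$ and every admissible $c_n$.

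#### 2.2.2 Sharp Bounds and the Second-Order Term

Define
$$
J_n:=\int_{1/(2n)}^{m_n/n}Q(u)^\alpha\,du,\qquad \underline w_n:=J_n^{1-\imath},\qquad \overline w_n:=m_n^{q/p-1}\,l(b_n)^{1-\imath}.
$$

**Theorem 2.3 (Sharp Taylor's Law for Higher Moments).** *Assume Condition B($m_n$), and let $\alpha<p<q$.*

*(a) We have $M_{n,p}\to\infty$ in probability and*
$$
\underline w_n\lesssim_{\mathbb P}W_n\lesssim_{\mathbb P}\overline w_n .
$$

*(b) If $\log m_n=o(\log n)$, then Taylor's law of order $(q,p)$ holds, and*
$$
R_n=\frac{(1-\imath)\log l(a_n)}{\log(a_n^p/n)}+O_{\mathbb P}\!\left(\frac{1+\log m_n}{\log n}\right). \tag{4}
$$

**Remark 2.4.** Potter's bounds give $\log l(t_n)=\log l(a_n)+O(\log c_n)$. Hence Theorem 2.2(a) and (4) imply (1), for all pairs of orders, from Condition A at a single order. They also cover the two-population setting of Cheng et al. (2025, Theorem 3.2).

If $1+\log m_n=o(|\log l(a_n)|)$, then (4) gives the exact equivalent
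$$
R_n=-(\kappa+o_{\mathbb P}(1))\frac{\log l(a_n)}{\log n},\qquad\kappa:=\frac{\alpha(q-p)}{(p-\alpha)^2}.
$$
Part (b) of their Theorem 2.8 is proved with $c_n$ chosen in this regime. It bounds the order of $|R_n|$ without identifying the sign or the constant.

**Example 2.2.** (a) If $l(x)\sim\exp((\log x)^\beta)$ with $0<\beta<1$ and the data are exponentially mixing, then $(\log n)^{1-\beta}R_n\to-\kappa\alpha^{-\beta}$ in probability.

(b) For standard Pareto data, $J_n=\log(2m_n)$. Condition B(1) gives $R_n=O_{\mathbb P}(1/\log n)$. Exponential mixing gives
$$
(\log\log n)^{1-\imath}\lesssim_{\mathbb P}W_n\lesssim_{\mathbb P}(\log n)^{q/p-1}.
$$
By Theorem 3.1 below, neither side can be improved.

#### 2.2.3 A Necessary and Sufficient Condition

Put $D_{n,h}(x):=n^{-1}\sum_i(X_i/x)^h\mathbf 1(X_i\ge x)$. Thus $D_{n,0}$ is the empirical survival function.

**Condition C($q$):** There are random levels $T_n$, tending to infinity in probability, such that
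$$
\frac{\log D_{n,h}(T_n)}{\log T_n}\xrightarrow{\mathbb P}-\alpha\qquad\text{for } h=0\text{ and }h=q.
$$

**Theorem 2.5 (Taylor's Law under Arbitrary Dependence).** *Assume only (2), and let $\alpha<p<q$.*

*(a) If $M_{n,p}\to\infty$ in probability, then $\mathbb P(R_n<-\varepsilon)\to0$ for every $\varepsilon>0$.*

*(b) Taylor's law of order $(q,p)$ holds if and only if Condition C($q$) holds.*

*(c) The law of order $(q,p)$ implies the law of order $(q',p')$ whenever $\alpha<p'<q'\le q$.*

So, once the moments diverge, dependence can raise the exponent but cannot lower it. Moreover, the validity of the law depends only on the higher order.

**Remark 2.6.** If $\log T_n/\log\log n\to\infty$ in probability, the requirement at $h=q$ can be replaced by
$$
\sup_{x\ge T_n}(x/T_n)^qD_{n,0}(x)\le T_n^{-\alpha+o_{\mathbb P}(1)}.
$$
Indeed, this supremum is at most $D_{n,q}(T_n)$. Evaluating at each $X_{(k)}\ge T_n$ and summing $1/k$ shows that it is at least $D_{n,q}(T_n)/(1+\log n)$. On a log–log plot, the empirical tail must meet the line of slope $-\alpha$ at $T_n$ and afterwards stay below a line of slope $-q$.

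### 2.3 Taylor's Law for Higher Central Moments

Let $M^c_{n,h}:=n^{-1}\sum_i(X_i-M_{n,1})^h$ for integer $h$, and let $M^+_{n,h}:=n^{-1}\sum_i(X_i-M_{n,1})_+^h$.

**Proposition 2.7.** *If $h>\max(1,\alpha)$ and $M_{n,h}\to\infty$ in probability, then $M^+_{n,h}/M_{n,h}\to1$ in probability. For integer $h$, the same holds for $M^c_{n,h}/M_{n,h}$.*

Replacing divergent raw moments by these central moments multiplies $W_n$ by $1+o_{\mathbb P}(1)$. Our results therefore apply to them as well. In particular, when $\alpha<1$ they apply to the sample variance $V_n:=M^c_{n,2}$ and the sample mean.

## 3 Taylor's Law with Strongly Mixing Heavy-tailed Data

Fix any $F$ as above and any $\alpha<p<q$. We first show that both bounds of Theorem 2.3(a) are attained.

**Theorem 3.1 (Optimality).** *Let $r$ be a positive rate, define $m_n$ by (3), and let $\mathcal N\subset\mathbb N$ be infinite. There are $c>0$ and a strictly stationary sequence with marginal $F$ and $\alpha_X\le r$ such that each of*
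$$
\mathbb P(W_n\ge c\,\overline w_n)\ge c,\qquad\mathbb P(W_n\le\underline w_n/c)\ge c
$$
*holds for infinitely many $n\in\mathcal N$.*

Taking $F$ Pareto shows that the remainder in (4) is also optimal.

**Corollary 3.2.** *Let $r$ be a rate. Taylor's law of order $(q,p)$ holds for every strictly stationary sequence with marginal $F$ and $\alpha_X\le r$ if and only if $r(k)=O(k^{-\gamma})$ for every $\gamma>0$.*

The sufficiency half is the strong mixing counterpart of Galatolo et al. (2021, Theorem 2.5). For polynomial rates, the next theorem describes the possible behavior of all moments at once.

**Theorem 3.3 (Classification of Growth Exponents).** *Let $\gamma>0$ and $\Lambda:(\alpha,\infty)\to\mathbb R$. The following are equivalent.*

*(i) Some strictly stationary sequence with marginal $F$ and $\alpha_X(k)=O(k^{-\gamma})$ satisfies*
$$
\frac{\log M_{n,h}}{\log n}\xrightarrow{\mathbb P}\Lambda(h)\qquad\text{for all }h>\alpha.
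$$

*(ii) $\Lambda$ is convex, $\Lambda(\alpha+)=0$, and its right derivative satisfies*
$$
\frac{\gamma}{1+\gamma}\le h\Lambda'(h)-\Lambda(h)\le1\qquad\text{for all }h>\alpha.
$$

**Corollary 3.4 (The Possible Taylor Exponents).** *If every $X_i$ has distribution $F$ and $\alpha_X(k)=O(k^{-\gamma})$, then the distance from $R_n$ to the interval*
$$
\left[0,\ \frac{\alpha(q-p)}{\gamma p(p-\alpha)}\right]
$$
*tends to $0$ in probability. Each point of the interval is the limit in probability of $R_n$ for some such strictly stationary sequence. In particular, for $\alpha<1$, the possible constant limits of $\log V_n/\log M_{n,1}$ are exactly*
$$
\frac{2-\alpha}{1-\alpha}\le b\le\frac{2-\alpha+\alpha/\gamma}{1-\alpha}.
$$

**Remark 3.5.** Two statements in the October 2025 version of Cheng et al. (2025) conflict with Corollary 3.4. Neither is used here, and neither affects (1).

Their Theorem 2.4 asserts that summable strong mixing coefficients imply Condition A($h$). However, for $\alpha=1/2$ and $\gamma=2$, Corollary 3.4 gives a summably mixing sequence with exponent $7/2$ instead of $3$. Their proof evaluates $\sum_{i\ne j}\alpha_X(|i-j|)$ as $2\sum_k\alpha_X(k)$, whereas it equals $2\sum_{k<n}(n-k)\alpha_X(k)$. Theorem 2.2(b) above is a replacement.

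Their Theorem 4.1 permits conditioning on an arbitrary $\sigma$-field, and so needs a further hypothesis. If all $X_i$ equal $X_1$, the covariances given $X_1$ vanish, but the ratio of logarithms is $q/p$.

## 4 Taylor's Law for Heterogeneous Heavy-tailed Network Data

Let $d_n=o(n)$. Call an array *$d_n$-admissible* if it has the following two properties.

1. There is a graph on $\{1,\dots,n\}$ with average degree at most $d_n$ such that $X_i$ and $X_j$ are independent whenever $i\ne j$ are not adjacent.
2. For a constant $K$ and all $x\ge0$, we have $\max_i\mathbb P(X_i>x)\le K\overline F(x)$ and $n^{-1}\sum_i\mathbb P(X_i>x)\ge\overline F(x)/K$.

Unlike the bounded-degree example of Cheng et al. (2025), this allows hubs and a different distribution at each node.

**Theorem 4.1.** *Every $d_n$-admissible array satisfies Condition B($m_n$) with $m_n=\lfloor d_n/2\rfloor+1$. Each bound in Theorem 2.3(a) is attained by some such array, up to a constant and with probability bounded away from zero, for all large $n$. Taylor's law of order $(q,p)$ holds for all $d_n$-admissible arrays if and only if $\log(1+d_n)=o(\log n)$.*

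## 5 Discussion

Clustering of extremes need not change the exponent in Taylor's law. Theorem 3.3 allows $\Lambda(h)=\theta(h/\alpha-1)$ with $\theta<1$, where all moments grow slowly and the law still holds. In our examples the exponent changes when long clusters, which determine the marginal tail, coexist with shorter ones that dominate the higher sample moments. By Theorem 2.5(a), a tail index inferred from the exponent can then asymptotically err only upward.

Condition C($q$) is a property of the sample, so for a given model Condition B($m_n$) will usually be easier to verify. All our limits are in probability. We do not determine the possible limit distributions of $W_n$ when $m_n\to\infty$.

## A Proofs for Section 2

For $0<s<p<q$, Hölder's inequality and the monotonicity of $\ell^h$ norms give
$$
M_{n,p}^{q-s}\le M_{n,s}^{q-p}M_{n,q}^{p-s}, \tag{A.1}
$$
$$
(nM_{n,q})^{1/q}\le(nM_{n,p})^{1/p}. \tag{A.2}
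$$
If $X\sim F$ and $g$ is nondecreasing and left-continuous with $g(0)=0$, then (2) implies
$$
n^{-1}\sum_i\mathbb Eg(X_i)\le K\,\mathbb Eg(X). \tag{A.3}
$$

**Proof of Lemma 2.1.** Part (a) follows from (A.3), $\mathbb EX^s<\infty$ and Markov's inequality. Part (b) follows from (A.3) and Karamata's theorem.

For (c), let $A\ge1$. Then $\mathbb P(X_{(1)}>Aa_n)\le Kn\overline F(Aa_n)\to KA^{-\alpha}$. On the complementary event, $M_{n,h}\le A^hn^{-1}\sum_i(X_i\wedge a_n)^h$. Apply (b) and Markov's inequality. ∎

**Proof of Theorem 2.2.** (a) The first step is the truncation argument of Cheng et al. (2025). Put $S_n:=(c_nv_n^h)^{-1}\sum_i\breve X_i^h$ and $\eta:=\rho\alpha/(3(h-\alpha))$. Karamata's theorem gives $\liminf\mathbb ES_n\ge3\eta$. Condition A($h$) and Lemma 2.1(b) at order $2h$ give $\operatorname{Var}S_n\le C/c_n+o(1)$. Hence $\mathbb P(S_n\ge2\eta)\to1$.

Fix $\varepsilon\in(0,1)$. For large $n$, the terms with $X_i\le\varepsilon v_n$ contribute at most $C\varepsilon^{h-\alpha}$ to $\mathbb ES_n$, with $C$ independent of $\varepsilon$. So, with probability at least $1-C\varepsilon^{h-\alpha}/\eta-o(1)$, the other terms sum to at least $\eta$. Each term is at most $1/c_n$, so at least $m_n:=\lceil\eta c_n\rceil$ observations exceed $\varepsilon v_n$. Since $v_n\asymp b_n$, the claim follows.

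(b) We use a spacing argument of a kind standard in extreme value theory. Write $m=m_n$, fix $\lambda>1$, and put $x:=\lambda^{-1/\alpha}b_n$. Then $\pi:=\overline F(x)\sim\lambda m/n$.

Split $\{1,\dots,n\}$ into its $2m$ residue classes modulo $2m$. Each has at least $N:=\lfloor n/(2m)\rfloor$ elements. Let $P_j$ be the probability that the first $j$ observations of a given class are all at most $x$. Then $P_j\le(1-\pi)P_{j-1}+r(m)$. Since $r(m)\le m/n$,
$$
P_N\le e^{-N\pi}+r(m)/\pi\le e^{-\lambda/2}+\lambda^{-1}+o(1),
$$
uniformly over the classes. If $X_{(m)}\le x$, then more than half of the classes contain no exceedance of $x$. By Markov's inequality this has probability at most $2(e^{-\lambda/2}+\lambda^{-1})+o(1)$. Let $\lambda\to\infty$. ∎

**Proof of Theorem 2.3.** Put $u_n:=m_n/n$. Since $M_{n,h}\ge u_nX_{(m_n)}^h$, Condition B($m_n$) and Lemma 2.1(c) give
$$
u_nb_n^h\lesssim_{\mathbb P}M_{n,h}\lesssim_{\mathbb P}a_n^h/n,\qquad h>\alpha. \tag{A.4}
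$$
The left side tends to infinity. We shall use the identity $\imath p=q+\alpha(\imath-1)$, which shows in particular that $\imath>q/p$.

(a) By (A.2) and (A.4),
$$
W_n\le n^{q/p-1}M_{n,p}^{q/p-\imath}\lesssim_{\mathbb P}n^{q/p-1}(u_nb_n^p)^{q/p-\imath}=m_n^{q/p-1}(u_nb_n^\alpha)^{1-\imath}\sim\overline w_n.
$$

For the lower bound, monotonicity of $Q$ gives $2J_n\ge a_n^\alpha/n$ and $2J_n\ge u_nb_n^\alpha$. Write $M_{n,p}=M'+M''$, where $M'$ collects the terms with $X_i\le b_n$. By Lemma 2.1(b) and (A.4),
$$
(M')^{\imath}\lesssim_{\mathbb P}(u_nb_n^p)^{\imath}=u_nb_n^q\,(u_nb_n^\alpha)^{\imath-1}\lesssim_{\mathbb P}M_{n,q}J_n^{\imath-1}.
$$
Hölder's inequality gives
$$
(M'')^{\imath}\le M_{n,q}H_n^{\imath-1},\qquad H_n:=n^{-1}\sum_iX_i^\alpha\mathbf 1(X_i>b_n).
$$
On $\{X_{(1)}\le Aa_n\}$ with $A\ge1$, the variable $H_n$ is at most $A^\alpha$ times $n^{-1}\sum_i(X_i\wedge a_n)^\alpha\mathbf 1(X_i>b_n)$. By (A.3), this average has mean at most
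$$
K\int_0^{u_n}(Q(u)\wedge a_n)^\alpha\,du\le K\left(\frac{a_n^\alpha}{2n}+J_n\right)\le2KJ_n.
$$
Thus $H_n\lesssim_{\mathbb P}J_n$ by Lemma 2.1(c). Combining the two parts gives $M_{n,p}^{\imath}\lesssim_{\mathbb P}M_{n,q}J_n^{\imath-1}$, as required.

(b) Potter's bounds give $\log(a_n/b_n)=O(1+\log m_n)$. Hence (A.4) yields
$$
\log M_{n,h}=\log(a_n^h/n)+O_{\mathbb P}(1+\log m_n).
$$
Since $\log(a_n^h/n)\sim(h/\alpha-1)\log n$, the ratio $\log M_{n,q}/\log M_{n,p}$ equals $\log(a_n^q/n)/\log(a_n^p/n)$ up to the remainder in (4). Finally,
$$
\log(a_n^q/n)-\imath\log(a_n^p/n)=(1-\imath)\log(a_n^\alpha/n)=(1-\imath)\log l(a_n)+o(1).
$$
This proves (4), and both terms in (4) tend to zero. ∎

**Proof of Theorem 2.5.** (a) Let $0<s<\alpha$. On $\{M_{n,p}>1\}$, (A.1) gives
$$
\frac{\log M_{n,q}}{\log M_{n,p}}\ge\frac{q-s}{p-s}-\frac{q-p}{p-s}\cdot\frac{\log^+M_{n,s}}{\log M_{n,p}}.
$$
The last term is $o_{\mathbb P}(1)$ by Lemma 2.1(a). Let $s\uparrow\alpha$.

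(b) and (c). Assume Condition C($q$). For $0<s<\alpha<h\le q$,
$$
T_n^hD_{n,0}(T_n)\le M_{n,h}\le T_n^{h-s}M_{n,s}+T_n^hD_{n,q}(T_n).
$$
As $s$ can be arbitrarily close to $\alpha$, we get $\log M_{n,h}/\log T_n\to h-\alpha$ in probability. This gives the law for every pair of orders in $(\alpha,q]$.

Conversely, assume the law of order $(q,p)$ and put $\tau_n:=M_{n,p}^{1/(p-\alpha)}$. Then $\tau_n\to\infty$ in probability and $M_{n,q}=\tau_n^{q-\alpha+o_{\mathbb P}(1)}$. Fix $\varepsilon\in(0,1)$, and choose $s\in(0,\alpha)$ with $(1-\varepsilon)(p-s)<p-\alpha$. The observations below $\tau_n^{1-\varepsilon}$ and above $\tau_n^{1+\varepsilon}$ contribute to $M_{n,p}$ at most
$$
\tau_n^{(1-\varepsilon)(p-s)}M_{n,s}+\tau_n^{-(1+\varepsilon)(q-p)}M_{n,q}=o_{\mathbb P}(M_{n,p}).
$$
So, with probability tending to one, the remaining observations contribute at least $M_{n,p}/2$. In that case
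$$
D_{n,0}(\tau_n^{1-\varepsilon})\ge\tfrac12\tau_n^{-\alpha-\varepsilon p}.
$$
By a diagonal argument, this inequality still holds with probability tending to one for some deterministic $\varepsilon=\varepsilon_n\downarrow0$. With $T_n:=\tau_n^{1-\varepsilon_n}$,
$$
T_n^{-\alpha+o_{\mathbb P}(1)}\le D_{n,0}(T_n)\le D_{n,q}(T_n)\le T_n^{-q}M_{n,q}=T_n^{-\alpha+o_{\mathbb P}(1)}.
$$
This is Condition C($q$). ∎

**Proof of Proposition 2.7.** Take $0<s<\min(1,\alpha)$. By (A.1), $M_{n,1}^{h-s}\le M_{n,s}^{h-1}M_{n,h}^{1-s}$. Since $(1-s)/(h-s)<1/h$, we obtain $M_{n,1}=o_{\mathbb P}(M_{n,h}^{1/h})$. The first claim follows from Minkowski's inequality:
$$
M_{n,h}^{1/h}-M_{n,1}\le(M^+_{n,h})^{1/h}\le M_{n,h}^{1/h}.
$$
For the second, expand $M^c_{n,h}$ binomially. For $0\le j<h$, we have $M_{n,j}M_{n,1}^{h-j}\le M_{n,h}^{j/h}M_{n,1}^{h-j}=o_{\mathbb P}(M_{n,h})$. ∎

## B Proofs for Section 3

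### B.1 A Family of Stationary Sequences

All our examples are Poisson moving maxima in which the duration of an event depends on its height. Such processes are max-infinitely divisible, and Lemma B.1 is in the spirit of the mixing bounds of Dombry and Eyi-Minko (2012).

For each $j$ in a countable set of *types*, take measurable functions $w_j:(0,\infty)\to[0,1]$ and $L_j:(0,\infty)\to\{1,2,\dots\}$, with $\sum_jw_j=1$. Let $\Pi$ be a Poisson process of points $(j,t,u)$, with $t\in\mathbb Z$ and $u>0$, whose intensity for each $(j,t)$ is
$$
\frac{w_j(u)}{4L_j(u)}\,du.
$$
The point has *mark* $u$ and *covers* the times $t,\dots,t+L_j(u)-1$. Let $U_i$ be the smallest mark of a point covering $i$, and set
$$
X_i:=G(U_i),\qquad G(u):=Q(1-e^{-u/4}).
$$
The function $G$ is nonincreasing, and $G(u)\sim4^{1/\alpha}Q(u)$ as $u\downarrow0$.

**Lemma B.1.** *The sequence $(X_i)$ is strictly stationary with marginal $F$, and*
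$$
\alpha_X(k)\le\frac14\sum_j\int_0^\infty w_j(u)\mathbf 1(L_j(u)>k)\,du.
$$

**Proof.** The intensity is invariant under shifts of $t$. The marks of the points covering $i$ form a Poisson process of rate $1/4$. Thus $1-e^{-U_i/4}$ is uniform and $X_i\sim F$.

Let $\Pi_0$ consist of the points covering both $0$ and $k$. Its expected size is at most the stated bound. Events $A\in\sigma(X_i:i\le0)$ and $B\in\sigma(X_i:i\ge k)$ are independent given $\Pi_0$, so
$$
\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)=\operatorname{Cov}\big(\mathbb P(A\mid\Pi_0),\mathbb P(B\mid\Pi_0)\big).
$$
Both conditional probabilities lie in $[0,1]$ and are constant on $\{\Pi_0=\emptyset\}$. Each therefore has variance at most $\mathbb P(\Pi_0\ne\emptyset)$. Apply the Cauchy–Schwarz inequality. ∎

Call a point *visible* if it covers a time in $\{1,\dots,n\}$. A point of length $L$ is visible for $n+L-1\le nL$ values of $t$. We also have
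$$
M_{n,h}\le G(1)^h+\frac1n\sum_{i=1}^n\ \sum_{\substack{(j,t,u)\text{ covers }i\\ u<1}}G(u)^h. \tag{B.1}
$$
By Campbell's formula, the points with $(j,u)$ in a set $S$ contribute $\frac14\sum_j\int_0^1\mathbf 1_S(j,u)w_j(u)G(u)^h\,du$ to the mean of the right side.

### B.2 Proofs of Theorem 3.1 and Corollary 3.2

Here there is a single type, with length function $L$. For integers $m$ and $n$, put $I:=[1/(2n),m/n]$, and define $b_n,J_n,\underline w_n,\overline w_n$ with $m_n=m$.

**Lemma B.2.** *There are $c,\varepsilon_0>0$, depending only on $F,p,q$, with the following property. For $1\le m\le\varepsilon_0n$, there are functions $L^+,L^-:I\to\{1,\dots,m\}$ such that, whatever the values of $L$ outside $I$:*

*(a) if $L=L^+$ on $I$, then $\mathbb P(W_n\ge c\,\overline w_n)\ge c$;*

*(b) if $L=L^-$ on $I$, then $\mathbb P(W_n\le\underline w_n/c)\ge c$.*

**Proof.** Take $\varepsilon_0\le1/2$ small. The expected number of visible points with mark below $1/(2n)$ is at most $1/8$.

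Let $\Sigma_h(v)$ be the right side of (B.1) with the sum restricted to marks $u>v$. It is independent of the points with $u\le v$. Karamata's theorem and Markov's inequality give
$$
\mathbb P\big(\Sigma_h(v)\le CvQ(v)^h\big)\ge\tfrac12,\qquad v\le\varepsilon_0,\quad h\in\{p,q\}. \tag{B.2}
$$

(a) Put $x:=m^{1/p}b_n$ and $u^*:=\overline F(x)\le m/n$. Since $p>\alpha$, Potter's bounds give $u^*\ge\frac34m^{-1}\overline F(b_n)\ge1/(2n)$ for small $\varepsilon_0$. Choose an interval $I'\subset I$ of length $1/(2n)$ containing $u^*$. For $u\in I'$ we have $u/u^*\in[1/2,2]$, and so $G(u)\asymp x$.

Set $L^+=1$ on $I'$ and $L^+=m$ on $I\setminus I'$. The expected numbers of visible points with marks in these sets are $1/8$ and at most $1/2$, respectively. With probability at least $c$, there is thus exactly one visible point with $u\le m/n$, and its mark lies in $I'$.

Intersect this event with the independent event (B.2) for $h=p$ and $v=m/n$. On the intersection,
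$$
M_{n,p}\le C\frac mnb_n^p,\qquad M_{n,q}\ge\frac cn\,m^{q/p}b_n^q.
$$
Hence $W_n\ge c\,m^{q/p-1}(mb_n^\alpha/n)^{1-\imath}\ge c\,\overline w_n$.

(b) Put $g(u):=nJ_n/(2Q(u)^\alpha)$, which is nondecreasing on $I$. Since $2nJ_n\ge a_n^\alpha\asymp Q(1/(2n))^\alpha$, we have $g\ge c$ on $I$. Let $I'':=\{u\in I:g(u)\le m\}$. On $I\setminus I''$ we have $Q^\alpha<nJ_n/(2m)$, so
$$
J_n/2\le\int_{I''}Q^\alpha\le J_n,\qquad\text{that is,}\qquad 1\le\int_{I''}\frac n{g}\le2.
$$
In particular, $I''$ is a nonempty initial subinterval of $I$. Let $v$ be its right endpoint. Then $vQ(v)^\alpha\le CJ_n$. For $v\ge1/n$ this follows by integrating $Q^\alpha$ over $[v/2,v]$, and for $v<1/n$ it follows from $g\ge c$.

Set $L^-=\lceil g\rceil\asymp g$ on $I''$ and $L^-=1$ on $I\setminus I''$. Among the points with marks in $I''$, the expected number of visible ones is at most $\frac14\int_{I''}2n/g\le1$. The expected number covering only times in $\{1,\dots,n\}$ is at least $\frac18\int_{I''}n/L^-\ge c$. So, with probability at least $c$, exactly one point with mark at most $v$ is visible, and it is of the latter kind. Call its mark $u$.

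Intersect with the independent event (B.2) for $h=q$. Since $Q(v)\le Q(u)$, we obtain
$$
M_{n,p}\ge\frac{L^-(u)}nG(u)^p\ge cJ_nQ(u)^{p-\alpha},
$$
$$
M_{n,q}\le\frac{L^-(u)}nG(u)^q+CvQ(v)^q\le CJ_nQ(u)^{q-\alpha}.
$$
The powers of $Q(u)$ cancel in $W_n$, leaving $W_n\le CJ_n^{1-\imath}$. ∎

**Proof of Theorem 3.1.** Since $r$ is positive, $m_n\to\infty$. Choose $n_1<n_2<\cdots$ in $\mathcal N$ with
$$
2\le m_{n_i}\le\varepsilon_0n_i,\qquad m_{n_{i+1}}/n_{i+1}<1/(2n_i).
$$
The intervals $[1/(2n_i),m_{n_i}/n_i]$ are disjoint. On the $i$th interval, take $L=L^+$ for even $i$ and $L=L^-$ for odd $i$. Take $L=1$ elsewhere. Lemma B.2 gives both probability bounds.

Given $k\ge1$, let $n$ be the first $n_i$ with $m_{n_i}>k$. The ratios $m_{n_i}/n_i$ at least halve at each step. Lemma B.1 and the minimality in (3) therefore give
$$
\alpha_X(k)\le\frac{m_n}{2n}\le\frac{m_n-1}{n}<r(m_n-1)\le r(k).\qquad∎
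$$

**Proof of Corollary 3.2.** If $r(k)=O(k^{-\gamma})$, then $m_n=O(n^{1/(1+\gamma)})$. If this holds for all $\gamma$, Theorems 2.2(b) and 2.3(b) apply.

Otherwise $r$ is positive, and for some $\gamma>0$ we have $r(k)>k^{-\gamma}$ infinitely often. For such $k$ and $n=\lceil k^{1+\gamma}\rceil$, we have $m_n>k$. Let $\mathcal N$ be the set of these $n$. Since $\log l(b_n)=o(\log n)$, Theorem 3.1 gives $\delta>0$ and a sequence with $\mathbb P(W_n\ge n^\delta)\ge c$ infinitely often. By (A.4), $0<\log M_{n,p}\le(p/\alpha)\log n$ with probability tending to one. Hence $\limsup_n\mathbb P(R_n\ge\alpha\delta/p)>0$. ∎

### B.3 Proofs of Theorem 3.3 and Corollary 3.4

Put $\theta:=\gamma/(1+\gamma)$. For the rate $Ck^{-\gamma}$ we have $m_n\asymp n^{1-\theta}$. Theorem 2.2(b) and (A.4) then give
$$
\theta(h/\alpha-1)-o_{\mathbb P}(1)\le\frac{\log M_{n,h}}{\log n}\le h/\alpha-1+o_{\mathbb P}(1). \tag{B.3}
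$$

**Proof of Theorem 3.3.** Any convex $\Lambda$ with $\Lambda(\alpha+)=0$ satisfies $\Lambda(h)\le(h-\alpha)\Lambda'(h)$. Consequently
$$
h\Lambda'(h)-\Lambda(h)\ge\alpha\Lambda'(h)\ge\frac{\alpha\Lambda(h)}{h-\alpha}. \tag{B.4}
$$

Assume (i). Convexity follows from (A.1), and $\Lambda(\alpha+)=0$ from (B.3). By (B.3) and (B.4), $h\Lambda'-\Lambda\ge\theta$. By (A.2), $(\Lambda(h)+1)/h$ is nonincreasing, so $h\Lambda'-\Lambda\le1$. This proves (ii).

Now assume (ii). We use one type for each member of a countable family of supporting lines of $\Lambda$.

*Construction.* Put $z(h):=\alpha\Lambda'(h)$ and $y(h):=h\Lambda'(h)-\Lambda(h)$. The function $z$ is nondecreasing. Since $\Lambda(\alpha+)=0$, the functions $y$ and $z$ have a common limit $y_0=z_0\in[\theta,1]$ as $h\downarrow\alpha$. Let $(y_j,z_j)$, $j\ge1$, be their values at an enumeration of the rationals in $(\alpha,\infty)$. By (B.4) and convexity,
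$$
\theta\le z_j\le y_j\le1\quad(j\ge0),\qquad\Lambda(h)=\sup_{j\ge0}\,(z_jh/\alpha-y_j)>0. \tag{B.5}
$$
For $u\ge1$, take $w_0=1$ and all $L_j=1$. For $u<1$, take
$$
w_j(u):=2^{-j-1}u^{y_j/z_j-1}\ \ (j\ge1),\qquad w_0:=1-\sum_{j\ge1}w_j\in[\tfrac12,1],
$$
and $L_j(u):=\lfloor u^{(y_j-1)/z_j}\rfloor$ for $j\ge0$.

For a point of type $j$ with $u<1$, write $u=s^{z_j}$. Then, for every $j\ge0$,
$$
2^{-j-1}z_js^{y_j-1}\,ds\le w_j(u)\,du\le2^{-j}z_js^{y_j-1}\,ds,\qquad L_j=\lfloor s^{y_j-1}\rfloor.
$$
In the variable $s$, the intensity for each $(j,t)$ is therefore $\asymp2^{-j}\,ds$, uniformly in $j$.

*Mixing rate.* The inequality $L_j>k\ge1$ forces $y_j<1$ and $s<k^{-1/(1-y_j)}$. Lemma B.1 and (B.5) give
$$
\alpha_X(k)\le\frac14\sum_{j:\,y_j<1}2^{-j}\frac{z_j}{y_j}\,k^{-y_j/(1-y_j)}\le k^{-\gamma}.
$$

*Upper bound.* Fix $h>\alpha$ and $\varepsilon\in(0,1)$, and put $s_n:=n^{-1-\varepsilon}$. The expected number of visible points with $s<s_n$ is at most
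$$
C\sum_j2^{-j}\int_0^{s_n}(n+s^{y_j-1})\,ds\le C(ns_n+s_n^\theta)\to0.
$$
We have $G(u)^h\le Cu^{-h/\alpha-\varepsilon}$ on $(0,1)$. So the expected contribution of the other points to (B.1) is at most
$$
C\sum_j2^{-j}\int_{s_n}^1s^{y_j-1-z_jh/\alpha-\varepsilon}\,ds\le C\int_{s_n}^1s^{-1-\Lambda(h)-\varepsilon}\,ds\le Cs_n^{-\Lambda(h)-\varepsilon}.
$$
Thus $M_{n,h}\lesssim_{\mathbb P}n^{(1+\varepsilon)(\Lambda(h)+\varepsilon)}$.

*Lower bound.* Fix $j$. The number of points of type $j$ with $1\le t\le n/2$ and $s\in[n^{-1+\varepsilon},2n^{-1+\varepsilon}]$ is Poisson with mean $\asymp n^\varepsilon$. With probability tending to one, such a point exists. Its length is $\asymp n^{(1-\varepsilon)(1-y_j)}=o(n)$, and its height $G(u)$ is $n^{(1-\varepsilon)z_j/\alpha+o(1)}$. On that event,
$$
\frac{\log M_{n,h}}{\log n}\ge(1-\varepsilon)(1-y_j+z_jh/\alpha)-1-o(1).
$$
Since $\varepsilon$ and $j$ are arbitrary, the two bounds and (B.5) prove (i). ∎

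**Proof of Corollary 3.4.** The lower bound is Theorem 2.5(a). Theorem 2.3(a) gives
$$
\log W_n\le\big((1-\theta)(q/p-1)+o_{\mathbb P}(1)\big)\log n.
$$
Divide by $\log M_{n,p}$, and use (B.3) and $(1-\theta)/\theta=1/\gamma$, to obtain the upper bound.

For $0\le\tau\le1-\theta$, the function
$$
\Lambda(h):=\theta(h/\alpha-1)+\tau(h/p-1)_+
$$
is convex and vanishes at $\alpha$. Moreover, $h\Lambda'-\Lambda$ takes only the values $\theta$ and $\theta+\tau$. Theorem 3.3 supplies a sequence with
$$
R_n\xrightarrow{\mathbb P}\frac{\Lambda(q)}{\Lambda(p)}-\imath=\frac{\tau}{\theta}\cdot\frac{\alpha(q-p)}{p(p-\alpha)}.
$$
These limits fill the interval. The statement about $V_n$ follows from Proposition 2.7 with $(q,p)=(2,1)$. ∎

## C Proof for Section 4

**Proof of Theorem 4.1.** Fix $\lambda>K$, put $x:=\lambda^{-1/\alpha}b_n$, and let $N$ count the observations above $x$. Then $\mathbb EN\ge(\lambda/K+o(1))m_n$. Since $1+d_n\le3m_n$,
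$$
\operatorname{Var}N\le n(1+d_n)K\overline F(x)\le(3K\lambda+o(1))m_n^2.
$$
Chebyshev's inequality gives $\limsup_n\mathbb P(N<m_n)\le3K\lambda/(\lambda/K-1)^2$. This tends to zero as $\lambda\to\infty$, which proves Condition B($m_n$). If $\log(1+d_n)=o(\log n)$, Taylor's law follows from Theorem 2.3(b).

For optimality, use for each large $n$ the process of Lemma B.2 with $m=m_n$ and $L=1$ outside $I$. No point covers two times at distance $m_n$ or more. The array is therefore admissible for the graph joining $i$ and $j$ when $0<|i-j|<m_n$, whose degrees are at most $2(m_n-1)\le d_n$. Lemma B.2 shows that each bound is attained.

If $\log(1+d_n)\ne o(\log n)$, the array built from $L^+$ satisfies $\mathbb P(W_n\ge n^\delta)\ge c$ infinitely often for some $\delta>0$. Taylor's law then fails, as in the proof of Corollary 3.2. ∎
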